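\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eTV}{\mathsf{TV}_N}
\newcommand{\eKL}{\mathsf{KL}_N}
\newcommand{\St}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Making Interacting Particles Independent: Noise Couplings for Mean-Field Fokker-Planck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the Brownian motions that drive $N$ interacting particles can be coupled so that, at every time, the particles are $N$ independent samples from the solution of the mean-field Fokker-Planck equation.
For smooth coefficients on the torus, the answer is decided by the Kullback-Leibler (KL) divergence between solutions.
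If it is strictly dissipated, exact independence is possible for all large $N$. If it can increase, exact independence is impossible for every $N\ge2$.
If it is dissipated only near the given solution, the optimal error is exponentially small in $N$.
For an arbitrary interaction, we construct a coupling whose error in total variation is $N^{-1/2}$ up to logarithms, and we show that this power is optimal when the linearized divergence can increase.
With independent Brownian motions the error does not in general tend to zero.
We also give an error analysis for a coupling computed from a learned score.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A large system of weakly interacting diffusions is described by a density $\rho_t$ that solves the mean-field Fokker-Planck equation
\begin{equation}
\label{eq:FPE}\tag{MFPE}
\begin{aligned}
\partial_t\rho_t&=-\nabla\cdot\bigl(b_t(x,\rho_t)\rho_t-D_t(x)\nabla\rho_t\bigr),\\
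b_t(x,\mu)&=f_t(x)-\int_\Omega K(x,y)\,\mu(dy),\qquad x\in\Omega .
\end{aligned}
\end{equation}
Here $K$ is the interaction kernel and $D_t=\sigma_t\sigma_t^\T$ is the diffusion matrix.
The underlying $N\ge2$ particles start from independent samples of $\rho_0$ and follow
\begin{equation}
\label{eq:sde}
\begin{aligned}
dX^i_t&=\bigl(b_t(X^i_t,\mu^i_t)+\nabla\cdot D_t(X^i_t)\bigr)dt+\sqrt2\,\sigma_t(X^i_t)\,dW^i_t,\\
\mu^i_t&=\frac1{N-1}\sum_{j\ne i}\delta_{X^j_t}.
\end{aligned}
\end{equation}
We write $P_t$ for the law of $(X^1_t,\dots,X^N_t)$, and $Q_t=\rho_t^{\otimes N}$.

The mean field score-based transport modeling (MSBTM) of \citet{LWX} replaces the noise in \eqref{eq:sde} by a drift along a learned score.
Its input is $N$ samples of $\rho_0$, and its output is meant to be $N$ samples of $\rho_t$.
Neither MSBTM nor \eqref{eq:sde} with independent noises returns \emph{independent} samples, however large $N$ is.
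In the harmonic example of that paper, the sample mean fluctuates too little under the first method and too much under the second (section~\ref{sec:ex1}).
This suggests keeping the noise of each particle and adjusting only the correlations between the noises.

We call a \emph{coupling} any solution of \eqref{eq:sde} on a filtered probability space in which $X_0\sim Q_0$ is $\mathcal F_0$-measurable and each $W^i$ is a standard $(\mathcal F_t)$-Brownian motion. The $W^i$ may depend on each other. Our question is whether some coupling gives $P_t=Q_t$ for all $t\in[0,T]$.

In this paper, we show that the answer is governed by another statement of \citet{LWX}.
Their Proposition~1 bounds the time derivative of the Kullback-Leibler (KL) divergence by a multiple of the score-matching error.
When that error is zero, the bound says that
\begin{equation}
\label{eq:mono}
\frac d{dt}\KL(\nu_t\Vert\rho_t)\le0\quad\text{for every solution $\nu_t$ of \eqref{eq:FPE}}.
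\end{equation}
This is true for some kernels and false for others (section~\ref{sec:ex2}).
We prove that, apart from a borderline case, \eqref{eq:mono} holds if and only if the interacting particles can be made exactly independent for large $N$.
We also determine what can be achieved when \eqref{eq:mono} fails. The smallest possible distance between $P_t$ and $Q_t$ is as follows.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Inequality \eqref{eq:mono} & Total variation & KL divergence\\
\midrule
holds strictly & $0$ for large $N$ & $0$ for large $N$\\
fails, but holds strictly when linearized & $e^{-\Theta(N)}$ & $e^{-\Theta(N)}$\\
fails when linearized & $N^{-1/2+o(1)}$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection*{Related Works}

\paragraph{Score-based transport modeling}
Deterministic particle methods built on the score matching of \citet{Hyvarinen} were proposed by \citet{MRO} and \citet{Boffi}, and extended to \eqref{eq:FPE} by \citet{LWX}.
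They use the fact that noise acts on a density as a drift along its score.
We use this fact for pairs of particles: a correlation between two noises acts on $Q_t$ as a pair force.

\paragraph{Size of chaos}
With independent noises, $\KL(P_t\Vert Q_t)=\mathcal O(1)$ \citep{BZ,JW}.
The divergence of a marginal of $n$ particles is $\mathcal O(n^2/N^2)$, and this order is sharp \citep{Lacker}; see \citet{LLF} and \citet{AL} for extensions.
These results make $n=o(N)$ particles asymptotically independent. Ours concern all $N$ particles. We know of no earlier work that optimizes over the joint law of the noises for this purpose.

\paragraph{Product forms, Stein kernels and couplings}
The closest precedent for exact independence is the skew-symmetry condition of \citet{HW} and \citet{OO}. There a balance between noise covariance and interaction gives a stationary law of product form.
Our pair kernel is a Stein kernel obtained from a Poisson equation, as in \citet{CFP}, and it plays the role of a Stein control variate \citep{OGC}.
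Lemma~\ref{lem:kernel} adapts the gluing argument by which a flow with a strict Lyapunov function is shown to be a gradient flow \citep{BCF,BM}.
The coupling in Proposition~\ref{prop:general} imitates a drift by a martingale with rare large excursions. This idea is familiar from \citet{Dudley} and from the sticky couplings of \citet{EZ}.

\section{Methodology}
\label{sec:methodology}

\subsection{Preliminaries and assumptions}
\label{sec:assumptions}

We work under two assumptions.

(A.1) The domain $\Omega$ is a flat $d$-dimensional torus and $0<T<\infty$. The functions $f$, $\sigma$ and $K$ are smooth, and $\sigma_t(x)$ is invertible.

(A.2) The density $\rho_0$ is smooth and positive. Hence so is $\rho_t$ for $t\in[0,T]$.

The space $\mathcal P$ of probability measures on $\Omega$ is compact in the weak topology. We write $P[F]=\int F\,dP$. Constants $C,c>0$ do not depend on $N$ or $t$. Set
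\[
k_t(x,y)=\int K(x,z)\rho_t(z)\,dz-K(x,y),\qquad
k_{t,\mu}(x)=\int k_t(x,y)\,\mu(dy).
\]
Then $k_{t,\mu}=b_t(\cdot,\mu)-b_t(\cdot,\rho_t)$, and $k_t(x,\cdot)$ has mean zero under $\rho_t$.
For a smooth vector field $u$, define the Stein operator and its average by
\[
\St u=\nabla\cdot u+u\cdot\nabla\log\rho_t,\qquad \ell_{t,\mu}(u)=-\int\St u\,d\mu .
\]
On matrices $\St$ acts row by row, and a subscript indicates the variable. For $\mu\in\mathcal P$ let
\begin{equation}
\label{eq:IJ}
I_t(\mu)=\sup_u\Bigl\{2\ell_{t,\mu}(u)-\int u\cdot D_t^{-1}u\,d\mu\Bigr\},\qquad
J_t(\mu)=\ell_{t,\mu}(k_{t,\mu}).
\end{equation}
For $D_t=\Id$ and $u=s-\nabla\log\rho_t$, the supremum is the score-matching problem of MSBTM.

The value $I_t(\mu)$ is the relative Fisher information, and we use its standard properties. It is positive unless $\mu=\rho_t$. If it is finite, then $\mu=q^2\rho_t$ with $q\in H^1$, and $g=2\nabla q/q=\nabla\log(\mu/\rho_t)$ satisfies
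\begin{equation}
\label{eq:g}
\ell_{t,\mu}(u)=\int u\cdot g\,d\mu,\qquad I_t(\mu)=\int g\cdot D_tg\,d\mu .
\end{equation}
For a smooth positive solution $\nu_t$ of \eqref{eq:FPE}, started at any time, integration by parts gives
\[
\frac d{dt}\KL(\nu_t\Vert\rho_t)=J_t(\nu_t)-I_t(\nu_t).
\]
Therefore \eqref{eq:mono} means $\theta\le1$, and its linearization at $\rho_t$ means $\lambda\le1$, where
\begin{equation}
\label{eq:theta}
\begin{aligned}
\theta&=\sup_{t\le T}\ \sup_{0<I_t(\mu)<\infty}\frac{J_t(\mu)}{I_t(\mu)},\\
\lambda&=\sup_{t\le T}\ \sup_{h}\frac{\iint\nabla h(x)\cdot k_t(x,y)h(y)\,\rho_t(x)\rho_t(y)\,dx\,dy}{\int\nabla h\cdot D_t\nabla h\,\rho_t\,dx},
\end{aligned}
\end{equation}
and $h$ runs over nonconstant smooth functions. Small perturbations of $\rho_t$ show that $\lambda\le\theta$.
The distance from $\rho_t$ at which dissipation stops is measured by
\begin{align*}
E_-&=\inf\{\KL(\mu\Vert\rho_t):t\le T,\ \mu\ne\rho_t,\ J_t(\mu)\ge I_t(\mu)\},\\
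E_+&=\inf\{\KL(\mu\Vert\rho_t):t\le T,\ J_t(\mu)>I_t(\mu)\}.
\end{align*}
The quantities $I_t$, $J_t$ and $\KL$ are continuous functions of $q\in H^1$. So $\theta$ and $E_+$ may be computed over smooth positive densities.

Finally, the optimal errors are
\[
\eTV=\inf\ \sup_{t\le T}\|P_t-Q_t\|_{\mathrm{TV}},\qquad
\eKL=\inf\ \sup_{t\le T}\KL(P_t\Vert Q_t),
\]
where the infima are over all couplings, Markovian or not.

\subsection{Noise couplings for mean-field Fokker-Planck equations}
\label{sec:results}

\begin{proposition}[Exact independence]
\label{prop:exact}
Assume (A.1) and (A.2).
\begin{enumerate}
\item[(i)] If $\theta<1$, then for every sufficiently large $N$ there is a coupling such that $P_t=\rho_t^{\otimes N}$ for all $t\in[0,T]$.
\item[(ii)] If $\theta>1$, then $\eTV>0$ for every $N\ge2$.
\item[(iii)] If $\lambda<1<\theta$, then $0<E_-\le E_+<\infty$, and both $\eTV$ and $\eKL$ lie between $e^{-NE_+-o(N)}$ and $e^{-NE_-+o(N)}$.
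\end{enumerate}
\end{proposition}

\begin{proposition}[Arbitrary interactions]
\label{prop:general}
Under (A.1) and (A.2), for all $N\ge2$,
\[
\eTV\le\frac{C(\log N)^{7/2}}{\sqrt N},\qquad \eKL\le C .
\]
If $\lambda>1$, then $\eTV\ge c/\sqrt N$ and $\eKL\ge c$.
With independent noises, $\liminf_N\sup_{t\le T}\|P_t-Q_t\|_{\mathrm{TV}}>0$ unless the numerator of $\lambda$ in \eqref{eq:theta} vanishes for all $t$ and $h$.
\end{proposition}

The bound $\eKL\le C$ is the known one for independent noises. It is included to show that the lower bound has the right order.

The couplings in Proposition~\ref{prop:exact} are Markovian, with correlations of size $\mathcal O(1/N)$. They have the following form.
Given $d\times d$ matrices $B_{ij}(t,\mathbf x)$ for $i\ne j$, smooth in $\mathbf x\in\Omega^N$ and continuous in $t$, define a symmetric block matrix $A$ by
\begin{equation}
\label{eq:A}
A_{ii}=D_t(x_i),\qquad A_{ij}=\tfrac12\bigl(B_{ij}+B_{ji}^\T\bigr).
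\end{equation}
Suppose that $A$ is positive definite, and drive the system by $\sqrt2A^{1/2}d\bar W$ with $\bar W$ a standard Brownian motion in $\mathbb R^{Nd}$.
By L\'evy's characterization, $dW^i=\sigma_t(X^i_t)^{-1}(A^{1/2}d\bar W)^i$ defines Brownian motions, so this is a coupling.
Its law is the unique solution of $\partial_tP=\mathcal L^*P$ with $P_0=Q_0$, where
\[
\mathcal L^*P=-\sum_i\nabla_i\cdot\Bigl(b_t(x_i,\mu^i)P-D_t(x_i)\nabla_iP-\sum_{j\ne i}\nabla_j\cdot(B_{ij}P)\Bigr).
\]
Inserting the product density and using \eqref{eq:FPE} gives
\begin{equation}
\label{eq:defect}
\mathcal L^*Q_t-\partial_tQ_t=\sum_i\nabla_i\cdot(e_iQ_t),\qquad
e_i=\sum_{j\ne i}\St_jB_{ij}-k_{t,\mu^i}(x_i).
\end{equation}

It is easy to make every $e_i$ vanish. Since $k_t(x,\cdot)$ has mean zero, the Poisson equation $\St_y\nabla_y\psi=k_t$ has a smooth solution, component by component. The matrix $a_t=\nabla_y\psi$ satisfies
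\begin{equation}
\label{eq:pair}
\St_ya_t(x,y)=k_t(x,y),
\end{equation}
and $B_{ij}=a_t(x_i,x_j)/(N-1)$ gives $e_i=0$.
When $a_t$ is small, this already yields exact independence for every $N\ge2$.
The difficulty is to keep $A$ positive at \emph{every} configuration, all the way up to $\theta=1$.
For this we let the kernel depend on the empirical measure through near-maximizers of the score-matching problem \eqref{eq:IJ}, and then remove the resulting error exactly.

The proofs are in \ref{app:p1} and \ref{app:p2}.

\subsection{A coupling from a learned score}
\label{sec:algorithm}

The couplings above depend on the solution $\rho_t$. For weak interactions, an approximate score $s_t$ is enough. It may come, for instance, from a separate run of MSBTM. Algorithm~\ref{alg} gives the construction in continuous time.

\begin{algorithm}[!ht]
\caption{Interacting particles with score-based noise correlations.}
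\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: A fixed smooth field $s_t$, and $N$ independent samples of $\rho_0$.
\STATE Find a smooth matrix kernel $\hat a_t$ for which
$\nabla_y\cdot\hat a_t(x,y)+\hat a_t(x,y)s_t(y)+K(x,y)$ does not depend on $y$.
\STATE Form $A$ by \eqref{eq:A} with $B_{ij}=\hat a_t(x_i,x_j)/(N-1)$.
\STATE Evolve \eqref{eq:sde} with the noise $\sqrt2A^{1/2}d\bar W$.
\STATE \textbf{Output}: $X^1_t,\dots,X^N_t$ for $t\le T$.
\end{algorithmic}
\end{algorithm}

By the Fredholm alternative for $\Delta+s_t\cdot\nabla$, the first step always has a solution whose rows are gradients in $y$.

\begin{proposition}[Error analysis]
\label{prop:error}
Assume (A.1) and (A.2), and let $\epsilon=\sup_{t,x}|s_t-\nabla\log\rho_t|$.
Suppose that $D_t\succeq d_0\Id$ and that $\|\hat a_t(x,y)\|\le a_0<d_0$ in operator norm. Then for every $N\ge2$ the output of Algorithm~\ref{alg} satisfies
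\[
\KL(P_t\Vert\rho_t^{\otimes N})\le(\log3)\Bigl[\exp\Bigl(\frac{8a_0^2\,\epsilon^2\,t}{d_0-a_0}\Bigr)-1\Bigr].
\]
\end{proposition}

\paragraph{Remark}
The bound is $\mathcal O(\epsilon^2)$ for the joint law of all the particles, with no factor $N$. The reason is that the learned score enters only the correlations, while the drift and the noise of each particle are unchanged.
The proof is in \ref{app:p3}.

\section{Examples}
\label{sec:examples}

\subsection{Harmonic interaction in a moving trap}
\label{sec:ex1}

\paragraph{Setting}
The first experiment of \citet{LWX} has $f_t(x)=\beta_t-x$, $K(x,y)=\alpha(x-y)$ with $\alpha>0$, a scalar $D$ and Gaussian initial data.
It is posed on $\mathbb R^d$, outside (A.1), but it can be solved directly.
The solution is Gaussian, with mean $m_t$ and covariance given by $\dot C_t=2D\,\Id-2(1+\alpha)C_t$.

\paragraph{Comparison}
As $t\to\infty$, the mean of $N$ independent samples of $\rho_t$ has covariance $D\,\Id/((1+\alpha)N)$.
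For \eqref{eq:sde} with independent noises, the limit is $D\,\Id/N$.
For MSBTM in continuous time, optimality in the output bias of the network forces $\sum_is_t(X^i_t)=0$. The covariance is then $e^{-2t}C_0/N$, which tends to zero.

\paragraph{Results}
Here $k_t(x,y)=\alpha(y-m_t)$, and \eqref{eq:pair} is solved by $a_t=-\alpha C_t$.
The matrix $A$ acts as $D\,\Id-\alpha C_t$ on the center of mass and as $D\,\Id+\alpha C_t/(N-1)$ on its complement.
So exact independence is possible for every $N\ge2$ if $\alpha C_t\preceq D\,\Id$ on $[0,T]$.

This condition is also necessary. Under any coupling, the sample mean has drift $\beta_t-\frac1N\sum_iX^i_t$, so $e^{2t}$ times its covariance is nondecreasing. If the covariance is $C_t/N$, then $0\preceq\dot C_t+2C_t=2(D\,\Id-\alpha C_t)$.

The parameters of that experiment are $\alpha=1/2$, $D=1/4$, $C_0=\Id/4$ and $N=300$, and they satisfy the condition. The particles become exactly independent when the correlation between any two noises moves from $-1/598$ at $t=0$ toward $-1/897$ as $t\to\infty$.

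\subsection{Oscillators on the circle}
\label{sec:ex2}

\paragraph{Setting}
Let $\Omega=\mathbb R/2\pi\mathbb Z$ with normalized measure. Take $f=0$, $D=1$ and $K(x,y)=V'(x-y)$ with $V$ even, and let $\rho_t\equiv1$. In terms of Fourier coefficients,
\[
J(\mu)=-\sum_nn^2\hat V(n)|\hat\mu(n)|^2,\qquad\lambda=\sup_{n\ne0}\bigl(-\hat V(n)\bigr).
\]

\paragraph{Results}
If $\hat V\ge0$, then $\theta\le0$. Exact independence is then possible for large $N$ at any interaction strength.

For the Kuramoto model $V=-\beta\cos x$ with $\beta>0$, we have $J(\mu)=\beta|\hat\mu(1)|^2$.
The logarithmic Sobolev inequality on the circle \citep{Weissler} states that $I(\mu)\ge2\KL(\mu\Vert1)$. The bound $\int e^{s\cos x}\le e^{s^2/4}$ gives $\KL(\mu\Vert1)\ge|\hat\mu(1)|^2$.
Hence $\theta=\lambda=\beta/2$.
Exact independence is possible for large $N$ in the whole subcritical phase $\beta<2$. For $\beta>2$, inequality \eqref{eq:mono} fails and $\eTV=N^{-1/2+o(1)}$.

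The restriction to large $N$ cannot be dropped. Suppose that $N=2$ and that $X^1_t-X^2_t$ stays uniform. Let $q(z)\in[-1,1]$ be the time average of the expected noise correlation given $X^1_t-X^2_t=z$. It\^o's formula gives $q''=\beta\cos z$, which forces $\beta\le1$.

The intermediate regime occurs for $V=-\beta(\cos x+\cos2x)$, where again $\lambda=\beta/2$. As in the study of discontinuous phase transitions by \citet{CGPS}, we use the resonance between the two modes. For $\mu=1+s(\cos x+\cos2x)$,
\[
J(\mu)=\tfrac54\beta s^2,\qquad I(\mu)=\tfrac52s^2-\tfrac34s^3+\mathcal O(s^4).
\]
Also $J\le2\beta I$, since $n^2|\hat\mu(n)|^2\le I(\mu)$. So $\theta=\beta/\beta_*$ for some $\beta_*\in(0,2)$, and Proposition~\ref{prop:exact}(iii) applies when $\beta_*<\beta<2$.
For $\beta'>\beta$ we have $E_+(\beta')\le E_-(\beta)\le E_+(\beta)$. The two exponents therefore agree for all but countably many $\beta$.

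\section{Conclusions}
\label{sec:conclusions}

The dependence that a mean field interaction creates between particles can be cancelled by dependence between their noises.
Monotonicity of the KL divergence between solutions is necessary for exact cancellation, and its strict form is sufficient for large $N$.
Approximate cancellation in total variation is possible for every smooth interaction.

These statements concern the positions at each fixed time. They cannot be extended to whole trajectories, because independent trajectories have zero covariation and hence independent noises.
We have not determined the optimal errors in the borderline cases $\theta=1$ and $\lambda=1$, the exact exponent when $E_-<E_+$, or whether the logarithm in Proposition~\ref{prop:general} is needed.

\appendix

\section{Proofs}
\label{app:proof}

We prove three lemmas and then the three propositions. Lemmas~\ref{lem:kernel} and~\ref{lem:correct} construct the correlations, and Lemma~\ref{lem:convex} gives all the lower bounds. The empirical measure of a configuration $\mathbf x$ is denoted by $\mu_{\mathbf x}$.

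\subsection{Proof: Lemma~\ref{lem:kernel}}

Let $z$ stand for finitely many variables in $\Omega$. We call a function of $(t,z,\mu)$ \emph{regular} if it is a smooth function of finitely many integrals $\iint\phi_t(z,y,y')\,\mu(dy)\mu(dy')$, where $t\mapsto\phi_t$ is continuous with values in $C^\infty$.
Take $\mu=\mu_{\mathbf y}$ with $\mathbf y\in\Omega^n$. By the chain rule, a partial derivative of fixed order that involves $m$ distinct points $y_j$ is $\mathcal O(n^{-m})$.

For a continuous matrix kernel $M(x,y)$, define
\[
\Gamma(t,\mu,M)=\sup\Bigl\{-\iint w(x)\cdot M(x,y)w(y)\,\mu(dx)\mu(dy):\int w\cdot D_tw\,d\mu\le1\Bigr\}.
\]
This is convex in $M$. Put $\tilde M(x,y)=D_t(x)^{-1/2}M(x,y)D_t(y)^{-1/2}$. On any probability space that carries $X\sim\mu$, conditioning on $X$ shows that
\[
\Gamma(t,\mu,M)=\sup\bigl\{-\E[\xi\cdot\tilde M(X,X')\xi']:\E|\xi|^2\le1\bigr\},
\]
where $(X',\xi')$ is an independent copy of $(X,\xi)$.
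The right side is $1$-Lipschitz in $\tilde M(X,X')$ for the $L^2$ norm. By Skorokhod's representation, $\Gamma$ is therefore jointly continuous in $(t,\mu,M)$, with the uniform norm on $M$.
Taking $\{1,\dots,N\}$ as the probability space also gives, for all $w_1,\dots,w_N\in\mathbb R^d$,
\begin{equation}
\label{eq:Gamma}
-\frac1N\sum_{i,j}w_i\cdot M(x_i,x_j)w_j\le\Gamma(t,\mu_{\mathbf x},M)\sum_iw_i\cdot D_t(x_i)w_i .
\end{equation}

\begin{lemma}[A kernel that depends on the measure]
\label{lem:kernel}
Suppose that $\lambda<1$. Let $\mathcal C\subset[0,T]\times\mathcal P$ be compact, with $J_t(\mu)<I_t(\mu)$ whenever $(t,\mu)\in\mathcal C$ and $\mu\ne\rho_t$.
Then there are $\gamma\in(0,1/2)$, an open set $\mathcal U\supset\mathcal C$ and a regular kernel $M_{t,\mu}(x,y)$ such that
\begin{align}
\int\St_yM_{t,\mu}(x,y)\,\mu(dy)&=k_{t,\mu}(x)&&\text{for all }t,\mu,x,\label{eq:stein}\\
\Gamma(t,\mu,M_{t,\mu})&\le1-2\gamma&&\text{for }(t,\mu)\in\mathcal U.\label{eq:pos}
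\end{align}
Moreover, $E_->0$.
\end{lemma}

\begin{proof}
We first construct a kernel near each point $(t_0,\mu_0)\in\mathcal C$.

\emph{Step 1: $\mu_0=\rho_{t_0}$.}
Let $v_1,v_2,\dots$ be a Fourier basis of the divergence-free vector fields, constants included. Set
\[
M^n_t(x,y)=a_t(x,y)+n\sum_{m\le n}\frac{v_m(x)v_m(y)^\T}{\rho_t(x)\rho_t(y)} .
\]
Since $\St(v_m/\rho_t)=0$, equation \eqref{eq:pair} gives \eqref{eq:stein}.
We claim that $\Gamma(t_0,\mu_0,M^n_{t_0})<1$ for some $n$. Otherwise there are $w_n$ with $\int w_n\cdot D_{t_0}w_n\,d\mu_0\le1$ and
\[
-\iint w_n\cdot a_{t_0}w_n\,d\mu_0\,d\mu_0-n\sum_{m\le n}\Bigl(\int w_n\cdot v_m\,dx\Bigr)^2\ge1-\frac1n .
\]
The first term is bounded, so a weak limit point $w$ is orthogonal to every $v_m$. Thus $w=\nabla h$ with $h\in H^1$, and $\int\nabla h\cdot D_{t_0}\nabla h\,d\mu_0\le1$.
The integral operator with kernel $a_{t_0}$ is compact. Passing to the limit and integrating by parts in $y$, we obtain
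\[
1\le-\iint\nabla h\cdot a_{t_0}\nabla h\,d\mu_0\,d\mu_0=\iint\nabla h(x)\cdot k_{t_0}(x,y)h(y)\,d\mu_0\,d\mu_0 .
\]
This contradicts $\lambda<1$.

\emph{Step 2: $\mu_0\ne\rho_{t_0}$.}
Here $I_{t_0}(\mu_0)>J_+:=\max\{J_{t_0}(\mu_0),0\}$. By \eqref{eq:IJ} there is a smooth $u$ such that $2\ell-V>J_+$, where $\ell=\ell_{t_0,\mu_0}(u)$ and $V=\int u\cdot D_{t_0}^{-1}u\,d\mu_0$.
Then $\ell>0$. Also $J_+V<\ell^2$: this is clear if $V=0$, and otherwise $J_+V<2\ell V-V^2\le\ell^2$.
For $(t,\mu)$ near $(t_0,\mu_0)$, set
\[
M_{t,\mu}(x,y)=\frac{u(x)k_{t,\mu}(y)^\T-k_{t,\mu}(x)u(y)^\T}{\ell_{t,\mu}(u)}-\frac{J_t(\mu)}{\ell_{t,\mu}(u)^2}\,u(x)u(y)^\T .
\]
Modifying the function $1/\ell$ near zero extends this to a regular kernel.
For any fields $v,w$ we have $\int\St_y\bigl(v(x)w(y)^\T\bigr)\mu(dy)=-v(x)\ell_{t,\mu}(w)$. So \eqref{eq:stein} holds near $(t_0,\mu_0)$.
The first fraction is antisymmetric and does not contribute to $\Gamma$. By the Cauchy-Schwarz inequality,
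\[
\Gamma(t_0,\mu_0,M_{t_0,\mu_0})\le J_+V/\ell^2<1 .
\]

\emph{Step 3: gluing.}
By continuity of $\Gamma$, each point of $\mathcal C$ has an open neighborhood on which its kernel satisfies \eqref{eq:stein} and \eqref{eq:pos} for some $\gamma$.
The weak topology is generated by integrals of smooth functions. So there is a regular function with values in $[0,1]$ that equals $1$ near the point and vanishes outside this neighborhood.
By compactness, choose finitely many such functions $\zeta_m$, with kernels $M^m$, so that the interiors of the sets $\{\zeta_m=1\}$ cover $\mathcal C$. Let $\mathcal U$ be the union of these interiors. Put
\[
\chi_m=\zeta_m\prod_{l<m}(1-\zeta_l),\qquad M=\sum_m\chi_mM^m+\Bigl(1-\sum_m\chi_m\Bigr)a_t .
\]
Equation \eqref{eq:stein} holds everywhere by linearity. On $\mathcal U$ we have $\sum_m\chi_m=1$, so \eqref{eq:pos} follows by convexity.

\emph{Step 4: $E_->0$.}
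Apply the construction to $\mathcal C=\{(t,\rho_t):t\le T\}$. If $(t,\mu)\in\mathcal U$ and $I_t(\mu)<\infty$, then \eqref{eq:g} and \eqref{eq:stein} give
\[
J_t(\mu)=-\iint g\cdot M_{t,\mu}\,g\,d\mu\,d\mu\le(1-2\gamma)I_t(\mu).
\]
So $J_t(\mu)<I_t(\mu)$ on $\mathcal U\setminus\mathcal C$. By Pinsker's inequality and compactness, $\mathcal U$ contains $\{\KL(\mu\Vert\rho_t)\le E\}$ for some $E>0$.
\end{proof}

\subsection{Proof: Lemma~\ref{lem:correct}}

The choice $B_{ij}=M_{t,\mu^i}(x_i,x_j)/(N-1)$ does not make $e_i$ vanish, because $\St_j$ also differentiates $\mu^i$. The next lemma removes this error.

\begin{lemma}[Exact correction]
\label{lem:correct}
Let $M,\mathcal U,\gamma$ be as in Lemma~\ref{lem:kernel}. For each $N$ there are matrices $B_{ij}$, smooth in $\mathbf x$ and continuous in $t$, such that $e_i\equiv0$ for all $i$.
Their partial derivatives in $\mathbf x$ of order at most two are bounded uniformly in $N$.
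For large $N$, the matrix $A$ in \eqref{eq:A} is positive definite whenever $(t,\mu_{\mathbf x})\in\mathcal U$.
\end{lemma}

\begin{proof}
Fix $t$, let $n=N-1$, and take $x\in\Omega$ and $\mathbf y\in\Omega^n$. By \eqref{eq:stein},
\[
\sum_j\St_j\Bigl(\frac1nM_{t,\mu_{\mathbf y}}(x,y_j)\Bigr)=k_{t,\mu_{\mathbf y}}(x)+R(x,\mathbf y),
\]
where
\[
R(x,\mathbf y)=\frac1n\sum_j\bigl[\nabla_{y_j}\cdot M_{t,\mu_{\mathbf y}}(x,z)\bigr]_{z=y_j}.
\]
The left side and $k_{t,\mu_{\mathbf y}}(x)$ both have mean zero under $\rho_t^{\otimes n}(d\mathbf y)$. Hence so does $R$.
Differentiate the last sum in $y_l$. By regularity, the term $j=l$ gives $\mathcal O(n^{-1})$ and each other term gives $\mathcal O(n^{-2})$. Thus $\|\nabla_lR\|_\infty\le Cn^{-2}$.

Let $\Pi_\tau$ be the Markov semigroup on $\Omega$ generated by $\St\nabla$. For each $m\ge1$ it satisfies the standard estimate
\begin{equation}
\label{eq:semigroup}
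\|\nabla^m\Pi_\tau\phi\|_\infty\le C_me^{-c\tau}\sum_{l=1}^m\|\nabla^l\phi\|_\infty .
\end{equation}
For $\tau\le1$ this follows by differentiating the stochastic flow, and for $\tau\ge1$ from smoothing and the spectral gap.
Put $\Psi=\int_0^\infty\Pi_\tau^{\otimes n}R\,d\tau$, so that $\sum_j\St_j\nabla_j\Psi=-R$.
The factors of $\Pi_\tau^{\otimes n}$ other than the $l$-th commute with $\nabla_l$ and contract the uniform norm. Therefore
\[
\|\nabla_l\Psi\|_\infty\le C\|\nabla_lR\|_\infty\le Cn^{-2}.
\]
A derivative of $\nabla_l\Psi$ of order at most two involves at most three of the $y_j$. Applying \eqref{eq:semigroup} in those variables bounds it uniformly in $n$. Elliptic regularity gives smoothness of $\Psi$ and continuity in $t$.

Now define
\[
B_{ij}=\frac1nM_{t,\mu^i}(x_i,x_j)+\nabla_{x_j}\Psi\bigl(x_i,(x_l)_{l\ne i}\bigr).
\]
Then $e_i=0$, and $B_{ij}=N^{-1}M_{t,\mu_{\mathbf x}}(x_i,x_j)+\mathcal O(N^{-2})$.
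These remainders, together with the missing diagonal blocks, form a matrix of operator norm $\mathcal O(1/N)$. By \eqref{eq:Gamma} and \eqref{eq:pos},
\[
w\cdot Aw\ge2\gamma\sum_iw_i\cdot D_t(x_i)w_i-\frac CN|w|^2\qquad\text{if }(t,\mu_{\mathbf x})\in\mathcal U. \qedhere
\]
\end{proof}

\subsection{Proof: Lemma~\ref{lem:convex}}

The drift of a linear statistic does not depend on the coupling, and the noise can only increase convex functions of it. For $\phi_t$ smooth in $(t,x)$, put
\begin{gather*}
Y_t=\sum_i\phi_t(x_i),\qquad
U_t=\sum_i(k_{t,\mu^i}\cdot\nabla\phi_t)(x_i),\qquad
V_t=\sum_i(\nabla\phi_t\cdot D_t\nabla\phi_t)(x_i),\\
H_t=\sum_i\bigl(\partial_t\phi_t+b_t(\cdot,\mu^i)\cdot\nabla\phi_t+\nabla\cdot(D_t\nabla\phi_t)\bigr)(x_i).
\end{gather*}

\begin{lemma}[Convex test functions]
\label{lem:convex}
Let $G\in C^2(\mathbb R)$ be convex, and let $\Delta_t=Q_t[G'(Y_t)U_t-G''(Y_t)V_t]$. For every coupling and all $t_1<t_2$,
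\begin{equation}
\label{eq:convex}
\int_{t_1}^{t_2}\Delta_t\,dt\le(P_t-Q_t)[G(Y_t)]\Big|_{t_1}^{t_2}-\int_{t_1}^{t_2}(P_t-Q_t)[G'(Y_t)H_t]\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Under any coupling, $Y_t-\int_0^tH_s\,ds$ is a continuous martingale. It\^o's formula and $G''\ge0$ give
\[
P_t[G(Y_t)]\Big|_{t_1}^{t_2}\ge\int_{t_1}^{t_2}P_t[G'(Y_t)H_t]\,dt .
\]
On the other hand, \eqref{eq:FPE} gives
\begin{equation}
\label{eq:QG}
\frac d{dt}Q_t[G(Y_t)]=Q_t[G'(Y_t)(H_t-U_t)+G''(Y_t)V_t].
\end{equation}
Integrate \eqref{eq:QG} and subtract.
\end{proof}

\subsection{Proof: Proposition~\ref{prop:exact}}
\label{app:p1}

\begin{proof}
(i) Since $\lambda\le\theta<1$, Lemma~\ref{lem:kernel} applies with $\mathcal C=[0,T]\times\mathcal P$.
For large $N$, the matrix $A$ of Lemma~\ref{lem:correct} is positive definite everywhere, so it defines a coupling.
By \eqref{eq:defect}, $Q_t$ solves the forward equation of this coupling. Hence $P_t=Q_t$.

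(ii) Choose $t_0$ and a smooth positive density $\nu$ with $J_{t_0}(\nu)>I_{t_0}(\nu)$. Set
\[
\phi=\log(\nu/\rho_{t_0}),\qquad z_t=\int e^\phi\rho_t\,dx,\qquad\nu_t=e^\phi\rho_t/z_t .
\]
Then $J_t(\nu_t)-I_t(\nu_t)\ge c$ on an interval $[t_1,t_2]$ containing $t_0$.
Take $G=\exp$. Since $e^YQ_t=z_t^N\nu_t^{\otimes N}$ and $\nabla\log(\nu_t/\rho_t)=\nabla\phi$, we get
\[
\Delta_t=Nz_t^N\bigl(J_t(\nu_t)-I_t(\nu_t)\bigr)>0 .
\]
For fixed $N$, the test functions on the right of \eqref{eq:convex} are bounded. Hence $\eTV>0$.

(iii) Lemma~\ref{lem:kernel} gives $E_->0$, and $\theta>1$ gives $E_+<\infty$.

\emph{Lower bound.}
Keep the notation of (ii). Let $E=\KL(\nu\Vert\rho_{t_0})=\int\phi\,d\nu$, and fix $\delta>0$.
Shrink the interval so that $|\log z_t|\le\delta$ and $\int\phi\,d\nu_t\le E+\delta/2$ on it. Set
\[
L=N(E+\delta),\qquad G(y)=\log(1+e^{y-L}),\qquad\omega_t=e^{-L}z_t^N .
\]
Then $e^{-N(E+2\delta)}\le\omega_t\le e^{-NE}$, and
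\[
\Delta_t=\omega_t\,\nu_t^{\otimes N}\Bigl[\frac{U_t}{1+e^{Y-L}}-\frac{V_t}{(1+e^{Y-L})^2}\Bigr].
\]
Under $\nu_t^{\otimes N}$, the variable $e^{Y-L}$ tends to zero in probability, uniformly on $[t_1,t_2]$. The variables $U_t/N$ and $V_t/N$ are bounded, with means $J_t(\nu_t)$ and $I_t(\nu_t)$. So $\Delta_t\ge cN\omega_t$ for large $N$.

Both $F=G(Y)$ and $F=G'(Y)H_t$ satisfy $|F|\le CN\min\{1,e^{Y-L}\}$. Hence \eqref{eq:convex} gives $\eTV\ge ce^{-N(E+2\delta)}$.
For the divergence, use the entropy inequality $P[F]\le\KL(P\Vert Q)+\log Q[e^F]$. It implies
\[
|(P_t-Q_t)[F]|\le s^{-1}\KL(P_t\Vert Q_t)+sQ_t[F^2]\qquad\text{if }s\|F\|_\infty\le1 .
\]
Here $Q_t[F^2]\le CN^2\omega_t$. With $s=e^{-3N\delta}$, inequality \eqref{eq:convex} yields $\eKL\ge ce^{-N(E+5\delta)}$ for large $N$.
We may take $\delta$ arbitrarily small and $E$ arbitrarily close to $E_+$.

\emph{Upper bound.}
Fix $0<E<E_-$, and apply Lemmas~\ref{lem:kernel} and~\ref{lem:correct} to the compact set $\mathcal C=\{(t,\mu):\KL(\mu\Vert\rho_t)\le E\}$.
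As in the gluing step, choose a regular $\zeta$ with values in $[0,1]$ that vanishes outside $\mathcal U$ and equals $1$ on an open set $\mathcal V\supset\mathcal C$.
Replace $B_{ij}$ by $\zeta(t,\mu_{\mathbf x})B_{ij}$. The new matrix is a convex combination of $A$ and its block diagonal, and it is positive definite everywhere. By \eqref{eq:defect},
\[
|\mathcal L^*Q_t-\partial_tQ_t|\le CN^2\,\mathbf 1\{(t,\mu_{\mathbf x})\notin\mathcal V\}\,Q_t .
\]

We claim that $\sup_tQ_t\bigl((t,\mu_{\mathbf x})\notin\mathcal V\bigr)\le e^{-NE+o(N)}$. It suffices to consider times $t_N\to t$.
By compactness, there is an open set $O\supset\{\mu:\KL(\mu\Vert\rho_t)\le E\}$ with $\{t_N\}\times O\subset\mathcal V$ for large $N$.
Also $Q_{t_N}\le e^{o(N)}Q_t$. Sanov's upper bound for the closed set $O^c$ gives $Q_t(\mu_{\mathbf x}\notin O)\le e^{-NE+o(N)}$, which proves the claim.

The forward evolution contracts $L^1$, so Duhamel's formula gives
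\[
\sup_{t\le T}\|P_t-Q_t\|_{L^1}\le e^{-NE+o(N)} .
\]
Moreover $e^{CN^2t}Q_t$ is a supersolution, so $P_t/Q_t\le e^{CN^2T}$.
Since $p\log p-p+1\le(1+\log_+p)|p-1|$ for $p\ge0$, we conclude that $\KL(P_t\Vert Q_t)\le CN^2\|P_t-Q_t\|_{L^1}$.
Finally, let $E\uparrow E_-$.
\end{proof}

\subsection{Proof: Proposition~\ref{prop:general}}
\label{app:p2}

\begin{proof}
Steps 1--4 prove the upper bound on $\eTV$, for which we may assume that $N$ is large. The bound $\eKL\le C$ is recovered at the end of \ref{app:p3}.

\emph{Step 1: the coupling.}
Lift all processes to $\mathbb R^d$. Let $\bar W^0$ be a scalar Brownian motion and let $\bar W^1,\dots,\bar W^N$ be $d$-dimensional ones, all independent.
Let $\bar X^i$ start at $X^i_0$ and solve \eqref{eq:sde} with $\rho_t$ and $\bar W^i$ in place of $\mu^i_t$ and $W^i$. Then $\bar X_t$ has law $Q_t$ on the torus. Put
\[
p=2\lceil\log N\rceil,\qquad\|z\|_p=\Bigl(\frac1N\sum_i|z_i|^p\Bigr)^{1/p},\qquad Z=X-\bar X,\qquad r=\|Z\|_p .
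\]
Then $|Z^i|\le2r$. Direct differentiation gives, for $z\ne0$,
\begin{equation}
\label{eq:norm}
\nabla\|z\|_p\cdot w\le\|w\|_p,\qquad\sum_i\bigl\|\nabla_i^2\|z\|_p\bigr\|\le\frac p{\|z\|_p}.
\end{equation}

Let $h=N^{-6}$, $r_0=N^{-7}$ and $\kappa=c_0/p$, with a small constant $c_0$ fixed below.
Let $(t_m)$ be a grid of spacing $h$ with an independent, uniform, $\mathcal F_0$-measurable shift. Define
\[
dW^i=u_i\,d\bar W^0+(\Id-u_iu_i^\T)^{1/2}d\bar W^i .
\]
On each grid interval, the system is \emph{active} until the first time that $r\le r_0$, and \emph{quiet} for the rest of the interval. Since $Z_0=0$, it starts quiet.
We take $u_i=\kappa\,\sigma_t(X^i)^{-1}Z^i/r$ when the system is active, and $u_i=0$ when it is quiet.
For small $c_0$ we have $|u_i|\le1/2$. There are finitely many phases, each with locally Lipschitz coefficients, so the process is well defined. Each $W^i$ is a Brownian motion by L\'evy's characterization.
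In Steps 2 and 3 we condition on the grid.

\emph{Step 2: quiet phases.}
Let $\bar k_i=k_{t,\bar\mu^i}(\bar X^i)$, where $\bar\mu^i$ is the empirical measure of $(\bar X^j)_{j\ne i}$. By Hoeffding's inequality,
\[
\E\|\bar k\|_p\le(\E|\bar k_1|^p)^{1/p}\le C\sqrt{p/N}.
\]
In a quiet phase, the drift of $Z^i$ has size at most $Cr+|\bar k_i|$. Its noise is driven by $\bar W^i$ alone, with a coefficient of size at most $Cr$.
The smooth function $\tilde r=(r^p+r_0^p)^{1/p}$ obeys the analogue of \eqref{eq:norm}, so its drift is at most $Cp\tilde r+\|\bar k\|_p$.
Within a grid interval, the quiet phase starts with $\tilde r\le2r_0$ and lasts at most $h$. Gr\"onwall's lemma gives, for each $t$,
\begin{equation}
\label{eq:quiet}
\E[r_t;\ \text{quiet at $t$}]\le Ch\sqrt{p/N}.
\end{equation}
The same bound holds at a grid time on the event that the system was quiet just before it.

\emph{Step 3: active phases.}
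While the system is active,
\[
dZ^i=\mathcal O(1)\,dt+\sqrt2\,\kappa\,\frac{Z^i}r\,d\bar W^0+\Xi_i\,d\bar W^i,\qquad\|\Xi_i\|\le C(\kappa^2+r).
\]
The common noise is radial. It contributes $\sqrt2\kappa\,d\bar W^0$ to $dr$ and produces no It\^o correction.
By \eqref{eq:norm}, as long as $r\le\kappa^2$, the drift of $r$ is at most $C+Cp\kappa^4/r$. Its quadratic variation grows at rate at least $2\kappa^2$.
So the drift of $\eta=r^{1-1/p}$ is at most
\[
\Bigl(1-\frac1p\Bigr)r^{-1/p}\Bigl(C+\frac{Cp\kappa^4}r-\frac{\kappa^2}{pr}\Bigr).
\]
Fix $c_0$ so small that this is nonpositive for $r\le r_1:=c_0\kappa^2/p$.
While the system is active and $\eta\le r_1$, the process $\eta$ is then a nonnegative supermartingale whose quadratic variation grows at rate at least $\kappa^2/2$.

Consider a period of uninterrupted activity that starts from $\eta_0$. It may extend over many grid intervals. Let $\eta_0<y\le r_1$.
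The probability that $\eta$ reaches $y$ during the period is at most $\eta_0/y$.
By It\^o's formula for $2y\eta-\eta^2$, the expected time until $\eta$ reaches $y$ or the period ends is at most $4y\eta_0/\kappa^2$.
For $0<\tau\le T$, take $y=r_1\sqrt{\tau/T}$. The period lasts longer than $\tau$ with conditional probability at most
\[
\frac{\eta_0}y+\frac{4y\eta_0}{\kappa^2\tau}\le\frac{Cp^3\eta_0}{\sqrt\tau}.
\]
This bound is trivially true when $\eta_0\ge y$.

Every such period starts at a grid time $t_m$, just after a quiet phase. At that time $r>r_0$, so $\eta_0\le r_0^{-1/p}r\le Cr$.
Use \eqref{eq:quiet}, sum over the starting times, and average over the shift of the grid. This gives
\begin{equation}
\label{eq:active}
\mathbb P(\text{active at }t)\le\frac{Cp^{7/2}}{\sqrt N}\,\E\sum_{0<t_m<t}\frac h{\sqrt{t-t_m}}
=\frac{Cp^{7/2}}{\sqrt N}\int_0^t\frac{ds}{\sqrt{t-s}} .
\end{equation}

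\emph{Step 4: total variation.}
Fix $t>0$, and let $\tau=\min\{t,N^{-7}\}$ and $t'=t-\tau$.
Let $\mathcal G\in\mathcal F_{t'}$ be the event that the system is quiet at $t'$ and that $(t',t]$ contains no grid time.
By \eqref{eq:active}, $\mathbb P(\mathcal G^c)\le Cp^{7/2}N^{-1/2}+N^{-1}$.

Condition on $\mathcal F_{t'}$ and assume $\mathcal G$. On $[t',t]$ the noises are independent.
By Girsanov's theorem and Pinsker's inequality, replacing every $\mu^i$ by $\rho$ on this interval changes the law of $X_t$ by at most $C\sqrt{N\tau}$ in total variation.
After this replacement, $X_t$ and $\bar X_t$ are drawn from products of the same one-particle transition kernel, started at $X^i_{t'}$ and $\bar X^i_{t'}$.
By the gradient estimate for a uniformly elliptic diffusion, this kernel is $C\tau^{-1/2}$-Lipschitz in its starting point for total variation. Hence
\[
\|P_t-Q_t\|_{\mathrm{TV}}\le\mathbb P(\mathcal G^c)+C\sqrt{N\tau}+CN\tau^{-1/2}\,\E[r_{t'};\mathcal G].
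\]
The last term is zero if $t'=0$, and otherwise it is $\mathcal O(N^{-3/2})$ by \eqref{eq:quiet}. This proves the upper bound.

\emph{Step 5: lower bounds.}
Suppose that $\lambda>1$. Choose a smooth function $h$ and an interval $[t_1,t_2]$ on which the numerator of $\lambda$ in \eqref{eq:theta} exceeds the denominator by a positive constant.
In Lemma~\ref{lem:convex}, take $\phi_t=N^{-1/2}(h-\int h\rho_t\,dx)$.
Under $Q_t$, the variables $Y_t$, $U_t$ and $H_t$ are centered and bounded by $C\sqrt N$. Moving one particle changes each of them by at most $CN^{-1/2}$. By McDiarmid's inequality, they are sub-Gaussian uniformly in $N$.
Since $k_t(x,\cdot)$ is centered, $Q_t[Y_tU_t]$ equals the numerator, while $Q_t[V_t]$ equals the denominator.

Let $G(y)=\Lambda\sqrt{\Lambda^2+y^2}-\Lambda^2$. Then
\[
|G'|\le\Lambda,\qquad|G'(y)-y|\le|y|^3/\Lambda^2,\qquad|G''(y)-1|\le2y^2/\Lambda^2 .
\]
For a large constant $\Lambda$, it follows that $\Delta_t\ge c$ on $[t_1,t_2]$ for every $N$.
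Each test function $F$ in \eqref{eq:convex} is dominated by $\Lambda|Y_t|$ or $\Lambda|H_t|$. Boundedness and the entropy inequality give
\[
|(P_t-Q_t)[F]|\le C\min\bigl\{\sqrt N\,\|P_t-Q_t\|_{\mathrm{TV}},\ \KL(P_t\Vert Q_t)^{1/2}\bigr\}.
\]
Both lower bounds follow.

\emph{Step 6: independent noises.}
Choose $h$ and $[t_1,t_2]$ on which the numerator does not vanish, and take $\phi_t$ and $G$ as in Step 5. With independent noises,
\[
\frac d{dt}P_t[G(Y_t)]=P_t[G'(Y_t)H_t+G''(Y_t)V_t].
\]
Also $\KL(P_t\Vert Q_t)\le C$, so the entropy inequality gives $P_t[Y_t^2+H_t^2]\le C$.
Subtract \eqref{eq:QG} and apply the Cauchy-Schwarz inequality with respect to $|P_t-Q_t|$. This yields
\[
\Bigl|\int_{t_1}^{t_2}Q_t[G'(Y_t)U_t]\,dt\Bigr|\le C\sup_{t\le T}\|P_t-Q_t\|_{\mathrm{TV}}^{1/2}.
\]
For large fixed $\Lambda$, the left side is bounded below uniformly in $N$.
\end{proof}

\subsection{Proof: Proposition~\ref{prop:error}}
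\label{app:p3}

\begin{proof}
We follow the relative entropy method of \citet{JW}. The bound on $\hat a_t$ gives $A\succeq(d_0-a_0)\Id$.
In \eqref{eq:defect} we have $e_i=\frac1{N-1}\sum_{j\ne i}e(x_i,x_j)$, where $e=\St_y\hat a_t-k_t$.
The function $e(x,\cdot)$ has mean zero under $\rho_t$. By the choice of $\hat a_t$, it differs from $\hat a_t(x,\cdot)(\nabla\log\rho_t-s_t)$ by a constant. Hence $|e|\le\delta:=2a_0\epsilon$. If $\delta=0$ then $P_t=Q_t$, so assume $\delta>0$.

Write $\xi=\nabla\log(P_t/Q_t)$. By \eqref{eq:defect},
\[
\frac d{dt}\KL(P_t\Vert Q_t)=-P_t\Bigl[\xi\cdot A\xi+\sum_i\xi_i\cdot e_i\Bigr]\le\frac{P_t\bigl[\sum_i|e_i|^2\bigr]}{4(d_0-a_0)} .
\]
The mean of $n$ independent centered vectors of norm at most $\delta$ has norm larger than $y$ with probability at most $2e^{-ny^2/(2\delta^2)}$ \citep{Pinelis}.
Apply this conditionally on $x_1$, with $n=N-1\ge N/2$. Together with Jensen's inequality and symmetry, it gives
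\[
Q_t\Bigl[\exp\Bigl(\frac1{8\delta^2}\sum_i|e_i|^2\Bigr)\Bigr]\le Q_t\Bigl[\exp\Bigl(\frac{N|e_1|^2}{8\delta^2}\Bigr)\Bigr]\le3 .
\]
The entropy inequality now yields
\[
\frac d{dt}\KL(P_t\Vert Q_t)\le\frac{2\delta^2}{d_0-a_0}\bigl(\KL(P_t\Vert Q_t)+\log3\bigr),
\]
and Gr\"onwall's lemma proves the proposition.

For independent noises, the same computation applies with $B_{ij}=0$, $e=-k_t$ and $\delta=\sup|k_t|$. It gives the bound $\KL(P_t\Vert Q_t)\le C$ used in Proposition~\ref{prop:general}.
\end{proof}

\end{document}
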